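# Constant-Close Centroid Linkage in Polylogarithmic Depth in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Centroid linkage repeatedly merges the two clusters whose centroids are nearest. It is hard to parallelize because a merge can create a pair much closer than any that existed before. Lattanzi, Lavastida, Lu and Moseley asked whether polylogarithmic chains of dependencies suffice if each merge may be a small factor α longer than the shortest one, and obtained α = O(log² n). A constant factor was later obtained in low dimensions. We prove that an absolute constant α suffices in every dimension. For inputs of polynomial aspect ratio, the algorithm is deterministic and has polynomial work and polylogarithmic depth. Each merge is compared with the minimum distance at the moment that merge is performed.

**Keywords:** Hierarchical Clustering, Centroid Linkage, Parallel Algorithms

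## 1 Introduction

An agglomerative method builds a hierarchy on n points through n − 1 greedy merges, each chosen in light of the earlier ones. For some linkages most of this dependence can be removed. Single linkage reduces to spanning trees [9]. Average linkage has a (1+ε)-approximation of polylogarithmic depth [4], which uses the fact that the best available merge never improves.

Centroid linkage lacks this monotonicity. Once approximate merges are allowed, a new centroid can land arbitrarily near another cluster. That pair must then be handled before any longer merge, anywhere in the input.

Lattanzi, Lavastida, Lu and Moseley [7] call an algorithm *α-close* if each of its decisions costs at most α times the best available one. Their Problem 1 asks for small α together with polylogarithmic chains of dependencies. They achieved constant α for bisecting k-means, k-median and k-center, but only O(log² n) for centroid linkage. Bateni et al. later gave a subquadratic sequential algorithm with constant α [2], and a (1+ε)-close algorithm of polylogarithmic depth in constant dimension [3]. They also showed that exact centroid linkage is CC-hard in high dimension, and so is unlikely to be in NC [3]. Their parallel algorithm rests on packing bounds that grow exponentially with the dimension.

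**Our Contribution:** We give a deterministic O(1)-close algorithm for centroid linkage with polylogarithmic depth in any dimension (Theorem 1). Thus all four cost functions in Problem 1 of [7] admit constant closeness. The constants are very large, and the work is polynomial rather than near-linear. The proof has three main ingredients.

**Planning before merging:** We first decide which clusters will be united, without performing any merge. A planned cluster can be divided into parts with almost the same centroid, which is impossible for a cluster that has already been formed.

**A square-root reduction of crowding:** Using this divisibility, we reduce the number of planned clusters in a ball from m to √m in a constant number of steps. The plan therefore has only O(log log n) levels.

**Steering:** We turn the plan into a depth-first sequence of merges. Moving a little weight between parts keeps each intermediate centroid a constant distance from all other clusters. The different pieces of this sequence can be computed in parallel.

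## 2 Preliminaries

**Problem Input:** A set of n distinct points in ℝ^d. The ratio of the largest to the smallest distance is Δ.

**Problem Output:** A sequence of n − 1 merges. The *length* of a merge is the distance between the two centroids. The sequence is *α-close* if every merge has length at most α times the minimum distance between the centroids present just before it. This is called α-approximate in [2, 3].

**Computational Model:** We use the work-depth model with unit-cost arithmetic. A computation is *fast* if it is deterministic and has work poly(nd) and depth polylog(nd). Sorting, prefix sums and maximal independent sets [8] are fast.

**Notation:** A set X of input points is treated as a point of weight w(X) = |X| located at its centroid. Its *class* is ⌊log₂ w(X)⌋, so there are O(log n) classes. A collection of disjoint sets has the weight and location of its union. Its *diameter* is that of the locations of its elements.

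Fix a sufficiently large integer D, independent of n and d, and put

$$s=D^2,\quad R=D^3,\quad \gamma=\frac1{100R},\quad \nu=D^{-4},$$

$$\beta_1=\nu^4,\quad \zeta=\beta_1^4,\quad \kappa=\zeta^4,\quad \beta_0=\kappa^4,\quad \tau=\beta_0^4,\quad \xi=\tau^4 .$$

Except in running times, O(·) hides constants independent of D. In particular, a distance that is O(s) is much smaller than R.

**Basic Tools:** The following three constructions are fast.

**Lemma 1.** *Given points, ρ > 0 and N, one can form disjoint groups of at least N points, each lying within 2ρ of a center, so that every ball of radius ρ/2 contains fewer than N ungrouped points.*

*Proof.* Call a point dense if at least N points lie within ρ of it. Take as centers a maximal set of dense points pairwise more than 2ρ apart. Each center takes all points within ρ, and each remaining dense point joins a center within 2ρ. ∎

The next two lemmas are weighted forms of the sampling argument behind the no-dimension Tverberg theorem [1, 6]. Suppose a collection X carries a symmetric, reflexive relation called *clashing*. Define

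$$\chi(X)=w(X)^{-2}\sum_{(x,y)\text{ clashing}} w(x)w(y).$$

Any set of pairwise clashing elements, and in particular any single element, weighs at most √χ(X) · w(X).

**Lemma 2.** *Let X have weight W, diameter L and elements of weight at most ω. Let p ≤ 1/2 and δ = √(ω/(pW)) ≤ 1/100. One can find X′ ⊂ X of weight (1 ± 4δ)pW with χ(X′) ≤ 4(χ(X) + δ²), such that X′ and X∖X′ are both located within O(δL) of X.*

*Proof.* Let c be the centroid. Select elements pairwise independently with probability p. The selected weight has variance at most (δpW)². The sum of w(x)(x − c) over selected elements has mean square at most (δpWL)². The clashing sum has mean at most (pW)²(χ(X) + δ²).

The first two quantities deviate by more than 3δpW and 3δpWL with probability at most 1/9 each. The third exceeds three times its bound with probability at most 1/3. So some outcome is good. We try every outcome of a pairwise independent space of polynomial size [8]. Rounding p to the precision of this space has a negligible effect. ∎

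**Lemma 3.** *A collection with centroid c, diameter L and elements of weight at most ω can be ordered so that every consecutive block of weight V lies within O(L√(ω/V)) of c.*

*Proof.* Halve recursively by Lemma 2 until the parts weigh O(ω), and list the parts from left to right. The errors form a geometric series, so a part of weight U has |Σ w(x)(x − c)| = O(L√(ωU)). Apart from elements of total weight O(ω), a block is a union of parts hanging off two paths of the recursion. Their weights decrease geometrically along each path. Summing gives the claim for V ≥ ω, and it is trivial for V < ω. ∎

## 3 A Framework for Doubling the Minimum Distance

**Theorem 1.** *There is an absolute constant α such that an α-close merge sequence for centroid linkage on n points in ℝ^d can be computed deterministically with work poly(nd) · log(2Δ) and depth polylog(nd) · log(2Δ).*

For Δ = poly(n), as assumed in [3, 7], the depth is polylogarithmic. Standard PRAM simulation [5] then gives polylogarithmically many massively parallel rounds, with sublinear local memory and polynomial total memory.

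The algorithm runs in *phases*. We rescale so that a phase begins with all distances at least 1, and it will end with all distances greater than 2. Call a merge *safe* if either

- it joins a closest pair, or
- its length is at most R and all clusters present are pairwise at least τ/4 apart.

Safe merges are α-close for α = 4R/τ.

We first treat configurations with few points of each class in a ball. The next two lemmas use two ideas from [3]: a centroid moves far only if its weight grows, and distant clusters can follow their nearest neighbors independently.

**Lemma 4.** *Suppose every point has at most K points of each class within distance ρ ≤ R. Let Q = K/ξ². One can quickly merge points into "survivors" within distance ρ, so that each survivor gains at most a 3ξ² fraction of its weight and moves by at most ξ. In terms of the original weights and positions, two survivors within ρ have weight ratio below Q, and each survivor has O(K log Q) survivors within ρ.*

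*Proof.* Scan the classes from the heaviest. A point merges into a survivor within ρ that is at least Q times heavier, if there is one, and otherwise survives. Summing over the lighter classes, a survivor gains at most a 3K/Q fraction of its weight. The other claims follow directly. ∎

**Lemma 5.** *Suppose in addition that log K ≤ log⁴ D and 1 ≤ θ ≤ ρ/√D. One can quickly merge the points into clusters pairwise more than θ apart, with every point within 2ρ of its cluster. If the points are pairwise at least τ/2 apart, the merges are safe.*

*Proof.* Apply Lemma 4, and let M = O(K log Q) be its bound on nearby survivors. Put V = 2QM, so that θ ln V ≤ ρ/100.

Consider any further merges of length at most θ. We claim that a cluster containing a survivor v weighs at most V·w(v) and lies within θ ln V of v. By induction, the survivors in two merging clusters were pairwise within ρ, which gives the weight bound. Each merge moves the cluster of v by at most θ ln(w_new/w_old), which gives the distance bound.

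Color the survivors with M colors so that those within ρ get different colors. For each color in turn, every cluster containing a survivor of that color makes a *run*: it merges with its nearest neighbor as long as that neighbor is within θ. By the claim, each run has at most M merges, and runs of one color do not interact. We list them one after another.

A cluster that finishes a run has no neighbor within θ, and every cluster created later also finishes a run. This gives the separation. During a run, pairs not involving the running cluster are at least τ/4 apart, so the merges are safe. ∎

It remains to reach a configuration where Lemma 5 applies with a large radius.

**Definition 1.** *A configuration is **(r,K)-sparse** if its clusters are pairwise at least τ/2 apart, every ball of radius 1/5 contains fewer than D of them, and every ball of radius r contains at most K. Its clusters are called **atoms**. A **cell** is a set of exactly K′ = K/ξ³ atoms of one class, all within 1.9r of some atom.*

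**Theorem 2.** *Let a configuration be (r,K)-sparse, with 1/3 ≤ r ≤ D and log K ≤ log³ D. Given disjoint cells, one can quickly compute safe merges after which every cluster is of one of two kinds.*

1. *A **collector**. Collectors are pairwise at least 5D apart, and at least τ from every other cluster.*
2. *An atom, which may have gained weight but has moved by at most ξ. A remaining atom outside the cells is unchanged. A remaining atom of a cell was within 1/5 of the position of a collector.*

Theorem 2 is proved in Section 4. Algorithm 1 shows how it is used.

```
Phase(clusters pairwise at least 1 apart)
1  r ← 1/3,  K ← 1
2  while r ≤ D do
3      Find a maximal family of disjoint cells
4      Apply Theorem 2
5      Apply Lemma 4 to the remaining atoms outside the cells,
           with radius 1.9r and bound K′
6      r ← 1.1r,  K ← K/ξ⁴
7  Apply Lemma 5 with ρ = D and θ = 2
```
**Algorithm 1:** Doubling the Minimum Distance

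*Proof of Theorem 1.* The loop makes O(log D) passes, so log K = O(log² D) throughout.

Line 3 is fast. For every atom and class, cut the unused atoms of that class within 1.9r into blocks of size K′. Choose a maximal disjoint family of blocks. Any of these neighborhoods with at least K′ unused atoms loses a 1/(2K′) fraction of them, so O(K′ log n) repetitions suffice. Maximality gives the hypothesis needed in line 5.

We check that each pass leaves a sparse configuration. The initial clusters form one layer, and the collectors of each pass form another. Each layer has distances at least 1 when created, and a cluster moves by at most 2ξ per pass. So a ball of radius 1/5 contains at most one cluster per layer. Any two clusters were at least τ apart when the younger was created, so they remain τ/2 apart. This also shows that line 5 is safe.

The six squared distances among four points in a ball of radius 1.15r sum to at most 16(1.15r)² < 6(1.9r)². Hence the survivors of line 5 in such a ball lie within 1.9r of at most three of them. There are therefore O(K′ log(K′/ξ²)) such survivors. A ball of radius 1.1r also contains at most one collector and fewer than D atoms of cells. The total is at most K/ξ⁴, as required.

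Line 7 now applies and makes all distances greater than 2. Centroids stay in the convex hull of the input, so O(log(2Δ)) phases leave a single cluster. ∎

## 4 A Fast Parallel Algorithm for Collecting Cells

We prove Theorem 2. Sections 4.1 and 4.2 build a plan and perform no merges. Section 4.3 converts the plan into safe merges.

### 4.1 Compressing Planned Clusters

A *blob* is either *raw* or *virtual*. A raw blob is a set of cells, of diameter O(s), whose atoms have weights within a factor 10 of each other. A virtual blob is a set of dipoles whose sites lie in a ball of radius 1/20. The cells or dipoles are the *members* of the blob.

A *dipole* consists of two disjoint sets of blobs, its *head* and *body*, and a fixed point, its *site*. It satisfies the following condition.

> **(D)** The head carries between γ/4 and 4γ of the weight. The head and body are at least 1/20 apart. The dipole lies within τ of its site, and its blobs lie within O(s) of the site.

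Dipoles will be created with slack in (D), and their later changes of location and relative weight will total O(ξ).

Two members of a blob clash if they are equal, or if they are dipoles whose sites are within 10ν. Lemma 2 gives the following rule.

> **Splitting.** A cell, or a set of blobs of diameter O(s) each with χ ≤ ξ¹⁰, can be split in any proportion p ∈ [10⁻⁸, 1 − 10⁻⁸]. The relative error in weight is at most ξ, both parts lie within ξ of the whole, and each χ grows by a factor O(1).

Indeed, we apply the lemma to the atoms of the cell, or to the members of each blob, with δ = O(ξ^{3/2}).

A *load* is a set of blobs assigned to one atom, to be merged into it at the very beginning. From the time it is assigned, we count it as part of that atom. A *root* is a blob not yet put into a dipole or a load. A *place* is a set of roots of diameter at most 3.

The plan is built in O(log log n) *steps*, numbered downward to 1. In a step, each root takes part in at most one operation. Put Λ_k = (K/ξ)¹⁰⁰ · 100^k. We maintain the invariant

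$$\chi(B)\le 1/\Lambda_k\quad\text{for every root }B\text{ before step }k.$$

Within step k we write H = Λ_k², which is polylogarithmic in n.

**Lemma 6.** *Let Y be a set of roots of diameter O(s) in which every ball of radius 1/10 carries at most a 10/H fraction of the weight. Then Y can be replaced by at most two places lying within distance 1 of its centroid.*

*Proof.* Take the heaviest blobs until their weight reaches γw(Y), and call them heads. They weigh at most 2γw(Y). Let c be the centroid of the other blobs. The heads within 1/10 of c stay roots and form one place. Of the weight that remains, the other heads carry a fraction γ′ ∈ [γ/2, 3γ]. Let ω be the least weight of a head.

Halve every non-head repeatedly, into parts carrying between ξ³/8 and ξ³ of its weight. This multiplies χ by O(ξ⁻⁶). Order the parts by Lemma 3. Cut the order into one block for each remaining head z, of weight (1/γ′ − 1)w(z) ± ξ³ω. Each block lies within O(sξ^{3/2}) of c.

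Make a dipole with head z, with its block as body, and with site c + γ′(z − c). It lies within ξ of its site and satisfies (D) with slack. All sites are within 1/20 of c, so these dipoles form a virtual blob. This blob is the second place. Clashing dipoles have heads within 10ν/γ′ ≤ 1/10, so its χ is O(1/(γH)) ≤ 1/Λ_k. ∎

**Lemma 7.** *Let E₁, …, E_H and Y be disjoint sets of roots, together of diameter O(s). Suppose roots in different E_i are at least 1/3 apart, w(E_i) ≥ ω for all i, and w(Y) ≤ ω/H³. Then Y can be replaced by at most two places, lying within distance 2 of the convex hull of the E_i. Each E_i may lose some blobs or part of a blob, and its remaining blobs move by at most ξ.*

*Proof.* First suppose a blob in some E_i has a member of weight at least ω/H. If this member is a dipole, add Y to its body. If it is a cell, make Y a load of one of its atoms. The dipole or atom gains at most a 1/H fraction of its weight. Summed over all steps, such gains move it by at most ξ. The value χ of its blob at most doubles.

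Otherwise take from each E_i a slice of weight between ω/5 and ω. If all its blobs weigh less than ω/2, use whole blobs. If not, apply Lemma 2 to a heavier blob with pW = ω/4, so that δ² ≤ 4/H. Both resulting blobs move by at most ξ and have χ ≤ 100/Λ_k.

A ball of radius 1/10 meets at most one slice. So it carries at most 2ω of the weight of Y and the slices, which together weigh at least Hω/5. Apply Lemma 6 to their union. ∎

**Lemma 8.** *In one step, any set of roots of diameter O(s) can be replaced by at most H² places, lying within distance 3 of its convex hull.*

*Proof.* Let Y_a be the set remaining at iteration a. Choose x_a ∈ Y_a to maximize the weight c_a of its *core*, the roots of Y_a within 1/3 of x_a.

If c_a ≤ w(Y_a)/H, apply Lemma 6 and stop. Otherwise remove the roots within distance 1 of x_a as a place, so that w(Y_{a+1}) ≤ (1 − 1/H)w(Y_a).

Suppose something remains after H + ⌈4H ln H⌉ iterations. It weighs at most H⁻⁴w(Y_H) ≤ H⁻³c_H. The first H cores each weigh at least c_H, and are at least 1/3 apart. Finish by Lemma 7. ∎

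### 4.2 Planning in O(log log n) Stages

Let m_j = Λ₀^{100·2^j}, and let J ≥ 1 be least with m_J ≥ n. *Stage j* consists of steps 27j down to 27j − 26. In these steps H² ≤ m_j^{1/8}.

A *team* of stage j is a set of at least 5m_j² places, or of at least 5m_j² cells, all of one class and of diameter at most 10⁵s. Teams are set aside until Lemma 10.

**Lemma 9.** *Suppose the roots are partitioned into places, with at most m = m_j places of each class in every ball of radius s. In stage j one can set aside teams and replace the other places so that every ball of radius s contains at most m_{j−1}/2 places in total.*

*Proof.* Put g = 500s and F = 5m². Apply Lemma 1 to each class with ρ = 40g and N = F. The groups are the teams. Every ball of radius 20g now contains fewer than F places of each class.

*Bounding the number of classes.* Scan the classes from the heaviest. Call a place a *dominated* if it has H *witnesses*: undominated places within 2g of a, pairwise more than 10 apart, each of weight at least 4FH³w(a).

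Again scanning from the heaviest class, build a maximal set of dominated places pairwise more than 20g apart, called *leaders*. Assign each dominated place to a leader within 20g whose class is at least its own. The places assigned to a leader a weigh at most 4Fw(a) in total. Different leaders have disjoint witnesses. So in one step we can apply Lemma 7 at every leader, with the witnesses as the E_i and the assigned places as Y.

Using the positions before this step, choose a maximal set of undominated places pairwise more than 10 apart. Call their positions *centers*. Attach each undominated place to a center within 10, and call the roots attached to one center a *bag*. Each new place is a bag by itself, centered at its centroid. The roots of a bag lie within 20 of its center.

A ball of radius g contains at most m³ centers. To see this, consider the lightest old place defining a center in the ball. It is undominated, so fewer than H of the others are at least 4FH³ times heavier. The rest lie in O(log(FH)) classes, with fewer than F in each. The ball also contains at most two new places, because leaders are far apart.

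*Reducing the number of bags.* Perform 25 rounds of one step each. In a round, apply Lemma 1 to the current centers with ρ = 4s and N = m^{1/4}. Put the ungrouped bags aside. Apply Lemma 8 to each group, and let the resulting places be the bags of the next round.

Let n_i(x) be the largest number of centers of round i in a ball of radius x. A group yields at most m^{1/8} new centers, each within 17s of all its old centers. Hence

$$n_{i+1}(x)\le m^{-1/8}\,n_i(x+17s).$$

Since 25 · 17s ≤ g, we get n₂₆(0) ≤ m^{3−25/8} < 1. So every bag is eventually put aside.

In the last step, apply Lemma 8 to each bag that was put aside. A ball of radius 2s contains fewer than 25m^{1/4} of their centers. A ball of radius s therefore ends with at most 25m^{3/8} ≤ √m/2 places. ∎

**Turning cells into blobs.** Before running these stages, process the cells for j = J, …, 1. The invariant is that every ball of radius s contains at most m_j remaining cells of each class.

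Set aside teams of cells exactly as at the start of the proof above. Then apply Lemma 1 to each class with ρ = 2s and N = m_{j−1}, and make each group a raw blob. This restores the invariant for j − 1.

Each such blob has χ ≤ 2/m_{j−1} ≤ 1/Λ_{27(j+1)}, and has fewer than 5m_j² cells. So blobs of one class come from O(log m_j) classes of cells. A ball of radius s therefore contains O(m_j^{3/2} log m_j) ≤ m_{j+1}/2 of these blobs in each class. We insert them, as one-blob places, at the start of stage j + 1.

Now run Lemma 9 for j = J + 1, …, 1. Apart from the teams, every ball of radius s ends with at most m₀ places, and at most m₀ cells of each class.

**Lemma 10.** *The contents of the teams can be rearranged into collections of diameter O(s), with O(1) collections of each class in any ball of radius 10⁻⁹s.*

*Proof.* Treat places and cells separately, and fix a class c. Put ε = 10⁻⁷ and σ = εs/4. An *option* is a triple (a,h,i), where a ≠ h are in the same team and i ∈ {1,2}. Its *spot* is

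$$a+\frac{\varepsilon 2^c}{w(a)}(h-a),$$

which lies within s/100 of a. Two options conflict if they share a, share (h,i), or have spots within σ. Go through the stages in increasing order of j, each time extending the chosen options to a maximal conflict-free set.

We claim that every a gets an option. Suppose a does not, and lies in a team G of stage j. Consider the chosen options just after stage j is processed. One whose spot conflicts with an option of a has its first entry within s of a. There are at most Σ_{j′≤j} m_{j′} ≤ 2m_j of these. Each excludes only those h in a ball of radius s/2, and so at most 2m_j options of a. In addition, at most |G| − 1 pairs (h,i) are taken. But a has 2(|G| − 1) > |G| − 1 + 4m_j² options, contradicting maximality.

For each chosen option, split off a part of h of weight ε2^c, up to the splitting error, and give it to a. Every team member receives one part and gives away at most two. Its new location is within 3εs/100 + O(sξ) < σ/4 of its spot. The new collections are therefore pairwise σ/2 apart, and their classes differ from c by at most one. ∎

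Cells and parts of cells that lie in no blob are called *loose*. Each has Ω(K′) atoms.

Apply Lemma 5, as a way of grouping only, to the collections of Lemma 10 and the remaining places and cells. Use ρ = 10⁻⁹s, θ = 10D and the bound 3m₀. Call the resulting collections *finals*. The *site* of a final is its present location. These sites are more than 10D apart, and each final has diameter O(s).

The plan is a forest whose tops are the finals and the loads. The *depth* of a blob is the number of dipoles above it. A blob enters a dipole at an earlier step than the one at which the blob containing that dipole ceases to be a root. So a blob of depth t ≥ 1 ceased to be a root at a step numbered at least t. Allowing for the splits in Lemmas 6 and 10, every blob of depth t ≥ 0 satisfies

$$\sqrt{\chi(B)}\le(\xi/K)^{46}\,10^{-t}. \tag{1}$$

### 4.3 From the Plan to a Sequence of Merges

We will execute the loads in the order they were created, and then the finals one at a time. First we trim the plan in two ways.

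*Releasing atoms.* For a final T, let N(T) be the set of atoms originally within 1/10 of its site, so |N(T)| ≤ D. In any set of finals, at least half have in their trees at most 2D atoms from the union of the corresponding sets N(T). Put these finals last and repeat with the others. After O(log n) rounds all finals are ordered.

Remove from the tree of T every atom that lies in N(T), or in N(T′) for an earlier T′. Each tree loses at most 2D atoms. A released atom keeps its loads.

*Dissolving dipoles.* Go through the dipoles by increasing original depth. Suppose the site of a dipole is within ν of the site of one of its current ancestors, a dipole or a final. Then delete the dipole and give its blobs to that ancestor, keeping them on the same side if the ancestor is a dipole. Afterwards, the sites along any path from a top are pairwise more than ν apart.

**Lemma 11.** *Trimming moves every blob, head, body and final by at most ξ, and changes its weight by at most a ξ fraction. In particular, (D) still holds.*

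*Proof.* Consider a blob of original depth t. Dipoles within ν of one site pairwise clash, so a virtual blob directly loses at most a (t+1)√χ fraction of its weight. A raw blob loses at most a 2D√χ fraction. By (1), both fractions are at most η_t = 2D(t+1)ξ⁴⁶10⁻ᵗ.

A set X of the listed kinds never gains points. What it loses is a disjoint union of original dipoles and atoms. Those from blobs of original depth t weigh at most η_t w(X) and lie within O(s)(t+1) of X. The sum Σ_t O(s)(t+1)η_t is far below ξ. A loose cell loses only an O(Dξ³) fraction of its weight, which is also negligible.

Finally, a transferred blob lies within O(s) + ν of its new site. Only surviving ancestors receive blobs, so these distances do not accumulate. ∎

**Collectors and obstacles.** Let y be the location of a trimmed final T. Choose a_T ∈ [κ/2, κ] so that no atom originally has distance from y in (a_T, a_T + 2τ]. This is possible because at most D atoms are nearby.

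The *inner atoms* of T are those originally within a_T of y that belong to no load and to no earlier final. Because of the releases, they belong to no final at all. The collector of T will be the union of T and its inner atoms, so its position is already known.

Let 𝒪 consist of the original positions of all atoms and the positions of all collectors. It has at most K + 1 points in any ball of radius r, and at most D in any ball of radius 1/5.

We build a collection I of blobs and loose cells by growing a single cluster. The *units* of I are the dipoles of its virtual blobs and the atoms of its raw blobs and loose cells. Given an order x₀, x₁, … of the units, a *prefix* is an initial segment. If the last unit of a prefix is a dipole other than x₀, we also consider the *half prefix* in which that unit has half its weight, and count it as a prefix too.

The *share* of a prefix is b = w(x₀)/(weight of the prefix). Put b̄ = max(b, β₀).

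**Lemma 12.** *Let Z be a set of t points. Let I have diameter O(s), let its blobs satisfy √χ ≤ (ξ/K)⁴⁰10⁻ᵗ, and let it contain loose cells only if t = 0. One can quickly order its units so that:*

1. *Every prefix with b ≥ β₀, other than a single atom, is at least bν from 𝒪 ∪ Z.*
2. *Every prefix lies within R√b̄ of I, and its last unit carries an O(b̄) fraction of its weight.*
3. *We have w(x₀) ≤ ξw(I), and if x₀ is an atom then so is x₁.*

*Proof.* We give each blob or loose cell B a set of *candidates* and a threshold ω_B.

- If B is virtual, take its heaviest dipoles until their weight reaches β₀w(B). Let ω_B be the weight of the last one taken.
- Otherwise let ω_B be the weight of a heaviest atom of B, the *base*. From each cell C take ⌈β₀|C|⌉ ≥ K/ξ² atoms other than the base.

Fix a B whose threshold ω is largest. Postpone the candidates of B and all units heavier than ω. Together they weigh O(β₀)w(I). Order the other units by Lemma 3, and move the base of B, if it has one, to the front. Call this the *main list*.

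The order is one candidate x₀ of B, then the main list, then the other postponed units. Note that ω/10 ≤ w(x₀) ≤ ξw(I). This gives (3), and shows that prefixes with b ≥ β₀ end before the main list is exhausted.

A prefix ending in the main list lies at bx₀ + (1−b)m, where m is the location of an initial part of the main list, of weight V = w(x₀)(1−b)/b. By Lemma 3, m is within O(s√(ω/V)) of the centroid c of the main list. Moving the base and halving one unit affect only the constant. So the prefix lies within O(s√b) of c. Both c and all later prefixes lie within O(sβ₀) of I. Units of the main list weigh at most 10w(x₀), and postponed units weigh O(β₀)w(I). Thus (2) holds for every candidate.

It remains to find a candidate satisfying (1). The points m do not depend on x₀, and they fall into three ranges.

- If V < ξω, then 1 − b ≤ 10ξ, so the value of m is immaterial.
- If V > ω/ξ, then m is within O(s√ξ) of c.
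- In between, the points m trace a path of length O(s log(1/ξ)).

Take a (β₀ν/4)-net of this path together with c, and round b down to a multiple of β₀ν/R. We obtain at most 1/τ pairs (b\*, m\*) such that every prefix with b ≥ β₀ is within β₀ν of some b\*x₀ + (1−b\*)m\*.

If (1) fails because of a point z, this approximation is within 3b\*ν of z. Then x₀ lies in a ball of radius 3ν determined by (b\*, m\*, z).

*Suppose B is virtual.* Its candidates lie in a ball of radius 1/10. For a fixed pair (b\*, m\*), the relevant z ∈ 𝒪 therefore lie in one ball of radius r. So the failing candidates are covered by (K+1+t)/τ balls of radius 3ν. Candidates in one such ball pairwise clash. The failing candidates thus weigh at most

$$\frac{K+1+t}{\tau}\sqrt{\chi(B)}\;w(B)<\beta_0\,w(B),$$

and some candidate succeeds.

*Suppose B is raw or a loose cell.* The base comes second, so b\* ≤ 1/2. For a fixed cell and a fixed pair, the relevant z ∈ 𝒪 lie in a ball of radius 0.95r + 4ν ≤ r. A ball of radius 3ν contains at most D atoms. So 𝒪 spoils at most (K+1)D/τ candidates in each cell, fewer than half. The set Z spoils at most tD/τ candidates in all. This is also fewer than half, because a raw blob has at least 1/χ ≥ t cells.

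In either case a successful candidate exists, and we test all candidates in parallel. ∎

**Lemma 13.** *The trimmed plan can quickly be converted into safe merges that execute all loads and form all collectors.*

*Proof.* A *job* (I,Z) asks us to unite I while unfinished clusters wait at the points of Z, one for each enclosing job. The collection I is either a final, with Z empty, or part of a dipole. The *site of the job* is the site of that final or dipole. We maintain the hypotheses of Lemma 12 and the following three conditions.

- **(J1)** I lies within ν/8 of the site of the job.
- **(J2)** If I is not a final, it lies at least κ from 𝒪 ∪ Z.
- **(J3)** Each point of Z is either at least β₁ν/2 from all earlier points of Z, or within ν/4 of the site of its own job.

Sites of nested jobs are more than ν apart. By (J3), a ball of radius β₁ν/5 therefore contains at most two points of Z, one of each kind.

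To do a job, order its units by Lemma 12 and add them to a growing cluster. An atom is added by one merge.

*Adding a dipole.* Let x be the dipole. Let z and z″ be the positions of the growing cluster before and after x is added. There is no z if x = x₀. Split the head in proportion θ : (1−θ) and the body in halves, obtaining collections I₁ and I₂.

Ignore the splitting errors for the moment, and let θ range over [1/2, 1/2 + ζ]. By (D), each of I₁ and I₂ moves along a line, in one direction, at speed at least ν. Each stays within O(sζ) of x. At most D + 4 points of 𝒪 ∪ Z ∪ {z, z″} lie within 2Rζ of x. Each of these comes within 2κ of I₁ or I₂ on at most two intervals of θ, of total length at most 8κ/ν.

So some θ on a grid of spacing κ avoids all these intervals. After the splitting errors are included, I₁ and I₂ are still at least κ from 𝒪 ∪ Z ∪ {z, z″}.

Do the job (I₁, Z ∪ {z}) and merge its result into the growing cluster, which moves to a point z′. If x = x₀, this result simply starts the growing cluster. Then do the job (I₂, Z ∪ {z′}) and merge again. The point z″ lies on the segment from z′ to I₂, so I₂ is at least κ from z′ as well.

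Thus both new jobs satisfy (J1) and (J2). Their blobs had original depth at least |Z| + 1 and have been split once since (1) was established. So Lemma 12 applies to them.

*Positions of the growing cluster.* After a whole unit, the cluster is located at a prefix. The intermediate point z′ is within O(Rζb̄) of the corresponding half prefix, by part (2) of Lemma 12. For x = x₀ we compare z′ with x₀ itself and take b = 1. Apart from an initial single atom, at which the cluster never waits, every position therefore has the following properties.

- If b ≥ β₀, it is at least bν/2 ≥ 2τ from 𝒪 ∪ Z.
- If b ≤ 2β₀, it is within κ/2 of I. Under (J2), it is then at least κ/2 from 𝒪 ∪ Z.
- If b ≥ β₁, it is at least β₁ν/2 from Z. If b < β₁, it is within 2R√β₁ ≤ ν/8 of I. So (J3) is preserved.

*Finals.* A final may violate (J2), so we make one change. Consider the first whole prefix with b ≤ 2β₀. By Lemma 12 it exists and has b ≥ β₀. At that moment we merge in all inner atoms, always taking the nearest remaining one, and then continue as before, using the actual positions z and z″.

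From then on the cluster is a convex combination of inner atoms and a point within κ/2 of T. It stays within a_T + ξ of T, which preserves (J3). It also stays at least τ from all atoms that are not inner and from the other collectors.

*Loads.* Here the loaded atom is the growing cluster, and the units may be added in any order. The atom stays within ξ of its point of 𝒪. Dipoles are split as above, and their two jobs start with Z empty.

*Safety.* At any time the clusters present are atoms, finished collectors, waiting clusters and the growing cluster. The bounds above keep them pairwise at least τ/4 apart, except possibly while inner atoms are being merged. If a distance is below τ/4 at such a moment, the next merge joins a closest pair. Every merge has length O(s) ≤ R. So all merges are safe.

*Running time.* The order of the units, the positions z and z″, the splits, and the points z′ are all computed without solving any subjob. So all jobs on one level of the recursion can be processed in parallel. Their collections are disjoint, and there are O(log log n) levels. Prefix sums then concatenate the merges in depth-first order. ∎

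*Proof of Theorem 2.* The plan takes O(log log n) steps. Each is fast, since H and the number of classes are polylogarithmic. Lemmas 10 and 5 and the trimming are also fast, and Lemma 13 supplies the safe merges.

Each collector lies within 2κ of the site of its final, so collectors are at least 5D apart. They are at least τ from the remaining atoms by the choice of a_T. A remaining atom changes only through loads, which go only to atoms of cells and move them by at most ξ. Every atom of a cell lies in one tree of the plan, so it remains only if it was released. In that case it was within 1/10 of the site of a final, and hence within 1/5 of a collector. ∎

## 5 Conclusion and Future Work

Centroid linkage can be followed to within a constant factor, merge by merge, in polylogarithmic depth and in any dimension. The dendrogram need not be shallow, since one cluster may absorb many others in an order that is computed all at once.

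The result concerns what is possible in parallel, and the algorithm is not practical. Two questions remain. The first is the smallest α that admits polylogarithmic depth. The second is whether constant closeness can be combined with the subquadratic work of [2] or the near-linear total memory of [7].

## References

1. Adiprasito, K., Bárány, I., Mustafa, N.H., Terpai, T.: Theorems of Carathéodory, Helly, and Tverberg without dimension. Discrete & Computational Geometry (2020). arXiv:1806.08725
2. Bateni, M., Dhulipala, L., Fletcher, W., Gowda, K.N., Hershkowitz, D.E., Jayaram, R., Łącki, J.: Efficient centroid-linkage clustering. In: NeurIPS 2024. arXiv:2406.05066
3. Bateni, M., Dhulipala, L., Fletcher, W., Gowda, K.N., Hershkowitz, D.E., Jayaram, R., Łącki, J.: Parallel hierarchical agglomerative clustering in low dimensions. arXiv:2507.20047 (2025)
4. Dhulipala, L., Eisenstat, D., Łącki, J., Mirrokni, V., Shi, J.: Hierarchical agglomerative graph clustering in poly-logarithmic depth. In: NeurIPS 2022. arXiv:2206.11654
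5. Goodrich, M.T., Sitchinava, N., Zhang, Q.: Sorting, searching, and simulation in the MapReduce framework. In: ISAAC 2011
6. Har-Peled, S., Robson, E.W.: No-dimensional Tverberg partitions revisited. In: SWAT 2024
7. Lattanzi, S., Lavastida, T., Lu, K., Moseley, B.: A framework for parallelizing hierarchical clustering methods. In: ECML PKDD 2019
8. Luby, M.: A simple parallel algorithm for the maximal independent set problem. SIAM J. Comput. **15**(4), 1036–1053 (1986)
9. Yaroslavtsev, G., Vadapalli, A.: Massively parallel algorithms and hardness for single-linkage clustering under ℓ_p distances. In: ICML 2018
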